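\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Every Nonstandard Die Is Nontransitive:\\ The Asymptotic One-Ninth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $n$-sided dice with faces in $\{1,\dots,n\}$ and sum $n(n+1)/2$, counted as multisets. For $n\ge4$ the standard die is known to be the only one that cannot be beaten. We prove that, as $n\to\infty$, \emph{every} other die beats at least $1/4-o(1)$ of all dice and loses to at least $1/4-o(1)$ of them. Its probability of forming a nontransitive triple with two random dice lies between $1/9-o(1)$ and $1/4+o(1)$, and both ends of this range are attained. Exactly $n-1$ explicit dice attain $1/9$ asymptotically, and for the other nonstandard dice the probability is at least $1/8-o(1)$. It follows that for large $n$ all the nonstandard dice can be arranged in a single cycle, each beating the next.
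\end{abstract}

\newpage
\section{Introduction}\setlength{\epigraphwidth}{3in}
\epigraph{I have set my life upon a cast,\\ And I will stand the hazard of the die.}{William Shakespeare,\\ Richard III}

Three dice may beat one another in a circle. This has been widely known since Gardner's column \cite{gardner}, and it can happen even if all the dice have the same mean. The usual setting for that case is the family of $n$-sided dice with faces in $\{1,\dots,n\}$ and the same sum as the standard die $[1,2,\dots,n]$.

Recent work has concentrated on random members of this family. Conrey, Gabbard, Grant, Liu and Morrison \cite{conrey} conjectured that three random dice are nontransitive with probability tending to $1/4$. Polymath \cite{polymath} proved this for dice counted as sequences, and Sah and Sawhney \cite{ss} proved it for dice counted as multisets. Larger sets of random dice are studied in \cite{ch} and \cite{ss}.

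A player, however, chooses her die, and nothing obliges her to choose a typical one. Hulko and Whitmeyer \cite{hw} study the game in which two players each make such a choice. For $n\ge4$ the standard die ties every die, while each nonstandard die loses to some die, so the standard die gives the only pure equilibrium. This also follows from Finkelstein and Thorp \cite{ft} and from De Schuymer, De Meyer and De Baets \cite{dsb}. What \cite{hw} adds is that the winning reply can be found a single ``one-step'' away from the standard die. These results leave open how isolated the equilibrium is. Could a well-designed die lose to almost nothing? Could it at least avoid almost all nontransitive triples?

We answer both questions in the negative. For large $n$, every nonstandard die loses to at least $1/4-o(1)$ of all dice, and forms a nontransitive triple with at least $1/9-o(1)$ of all pairs of dice. The constant $1/9$ is best possible, and we find all the dice that attain it. There are $n-1$ of them: $n-2$ are one-steps from the standard die, and the last has about half or all of its faces at the two extremes. We also deduce that, for large $n$, each nonstandard die lies on a cycle of every length from three up to the total number of nonstandard dice.

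The nearest results to ours are those of \cite{polymath} and \cite{ss}, which show that \emph{almost} every die beats about half of the others. We take from these papers the expression of the margin of victory as a linear form, and from \cite{ss} the description of a random die by conditioned geometric variables. As for cycles, \cite{ft} constructs cycles of any length using dice with about three times that many faces, and Kirkegaard and Sneppen \cite{ks} report a cycle through $891$ of the $910$ nine-sided dice.

The difference is that we may discard no dice. The margin of a typical die against a random opponent is asymptotically normal, whereas that of an arbitrary die may be skewed and may have large atoms. We therefore need three further tools: a limit theorem that holds for all dice, a sharp inequality that covers all the resulting limit laws, and a description of the dice that tie often.

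The inequality belongs to a wider subject. It says that every nonzero linear combination of independent geometric variables of mean one exceeds its mean with probability at least $1/4$. It is a discrete relative of Gr\"unbaum's theorem \cite{grunbaum}, which gives $1/e$ for exponential variables. We prove it by separating the cases of large and small coefficients and using Prawitz's inequality \cite{prawitz} for the latter, a plan familiar from work on sums of random signs, such as \cite{kk}.

\section{The Basic Game}

A \textbf{die} is a multiset $A=[a_1,\dots,a_n]$ of elements of $\{1,\dots,n\}$ with sum $n(n+1)/2$. We list the faces in nondecreasing order and write $\D_n$ for the set of all dice. The \textbf{standard} die is $S_n=[1,2,\dots,n]$. Throughout, $n\ge4$. The \textbf{margin} of $A$ over $B$ is
\[
m(A,B)=\sum_{i,j}\sgn(a_i-b_j).
\]
We say that $A$ \textbf{beats} $B$, and write $A\succ B$, if the margin is positive. The dice \textbf{tie} if it is zero. A \textbf{cycle} of length $\ell$ consists of distinct dice with $A_1\succ A_2\succ\dots\succ A_\ell\succ A_1$. A \textbf{one-step} raises one face by $1$ and lowers another by $1$. The number of one-steps needed to reach $A$ from $S_n$ is $d(A)=\frac12\sum_i|a_i-i|$.

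We call the following $n-1$ dice \textbf{exceptional}.
\begin{enumerate}
\item For $2\le k\le n-1$, the die $P_k$ obtained from $S_n$ by replacing $k-1,k,k+1$ with $k,k,k$.
\item One further die $Q_n$. If $n$ is even, half of its faces are $1$ and half are $n$. If $n$ is odd, it has one face $k$ for each $1<k<n$ with $k\equiv(n+1)/2 \pmod 2$, and its other faces are divided equally between $1$ and $n$.
\end{enumerate}

\begin{example}
For $n=4$ the exceptional dice are $P_2=[2,2,2,4]$, $P_3=[1,3,3,3]$ and $Q_4=[1,1,4,4]$. The four nonstandard dice form the cycle
$P_2\succ Q_4\succ P_3\succ[2,2,3,3]\succ P_2$.
For $n=7$ we have $Q_7=[1,1,2,4,6,7,7]$.
\end{example}

\subsection{The Game}

A player chooses a die $A$. Two opponents then draw dice $B$ and $C$ independently and uniformly from $\D_n$. Let
\[
W(A)=\Pr(A\succ B),\qquad L(A)=\Pr(B\succ A),\qquad T(A)=1-W(A)-L(A),
\]
and let $\Delta(A)$ be the probability that $A,B,C$ form a cycle in one order or the other. For the standard die, $T=1$ and $\Delta=0$. Our main theorem concerns all the other dice.

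\begin{theorem}\label{main}
As $n\to\infty$, the following hold uniformly over all nonstandard $A\in\D_n$.
\begin{enumerate}
\item[(i)] $W(A)\ge\frac14-o(1)$ and $L(A)\ge\frac14-o(1)$.
\item[(ii)] If $A$ is exceptional, then $W(A)$, $L(A)$ and $T(A)$ are all $\frac13+o(1)$, and $\Delta(A)=\frac19+o(1)$.
\item[(iii)] If $A$ is not exceptional, then $T(A)\le\frac14+o(1)$ and $\frac18-o(1)\le\Delta(A)\le\frac14+o(1)$.
\end{enumerate}
\end{theorem}

The proof consists of four propositions. Proposition \ref{quarter} bounds the wins and losses, and Proposition \ref{ties} bounds the ties. Proposition \ref{half} gives a test for a die to beat half of the others. Proposition \ref{product} shows that $\Delta=WL+o(1)$.

We first write the margin as a linear form. Let $\gamma_k(A)$ be the number of faces of $A$ equal to $k$, and let $x(A)$ be the vector with entries $x_k(A)=\gamma_k(A)-1$. Let $\Aff\subset\mathbb{R}^n$ be the plane of affine vectors $(s+kt)_{k=1}^n$. The vectors $x(A)$ are exactly the integer vectors orthogonal to $\Aff$ with all entries at least $-1$. We write $|z|$ for the Euclidean norm, $z^\perp$ for the component of $z$ orthogonal to $\Aff$, and $e_k$ for the coordinate vectors. Put
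\[
w_A(k)=\#\{i:a_i>k\}-\#\{i:a_i<k\},\qquad v_A=w_A^\perp .
\]
Since $\sum_kw_A(k)=\sum_i(2a_i-n-1)=0$, we have
\begin{equation}\label{margin}
m(A,B)=\sum_kw_A(k)\gamma_k(B)=\ip{w_A}{x(B)}=\ip{v_A}{x(B)}.
\end{equation}
The differences of $w_A$ are the numbers $\xi_k$ of \cite{hw}:
\begin{equation}\label{xi}
w_A(k)-w_A(k+1)=\xi_k:=\gamma_k(A)+\gamma_{k+1}(A)\qquad(1\le k<n).
\end{equation}
By \cite[Lemma 1]{hw}, these are all equal only if $A=S_n$. Hence $v_A\ne0$ for every nonstandard $A$.

We shall also use the partial sums $f_k=x_1(A)+\dots+x_k(A)$. They satisfy $f_0=f_n=0$ and $f_k-f_{k-1}\ge-1$. Since $A$ has $k+f_k$ faces not exceeding $k$,
\begin{equation}\label{partial}
w_A(k)=n+1-2k-(f_{k-1}+f_k),\qquad \sum_k|f_k|=2d(A).
\end{equation}

\begin{example}\label{exc}
For $P_k$ the only nonzero partial sums are $f_{k-1}=-1$ and $f_k=1$. For $Q_n$ the numbers $\xi_2,\dots,\xi_{n-2}$ are equal, and $w_{Q_n}(n+1-k)=-w_{Q_n}(k)$. Hence, for some $c\ne0$ depending on $n$,
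\[
m(P_k,B)=\gamma_{k-1}(B)-\gamma_{k+1}(B),\qquad m(Q_n,B)=c\,\big(\gamma_1(B)-\gamma_n(B)\big).
\]
\end{example}

To prove a uniform statement, we take an arbitrary sequence of dice with $n\to\infty$ and pass to subsequences as needed.

\subsection{The Random Opponent}

Let $X_1,X_2,\dots$ be independent, with $\Pr(X_k=j)=2^{-j-2}$ for integers $j\ge-1$. Each has mean $0$, variance $2$, and characteristic function
\[
\varphi(t)=\frac{e^{-it}}{2-e^{it}},\qquad \rho(t):=|\varphi(t)|=(5-4\cos t)^{-1/2}=\big(1+8\sin^2(t/2)\big)^{-1/2}.
\]
The function $\psi(t)=-it-\log(2-e^{it})$ satisfies $\varphi=e^\psi$ and $\psi(t)=-t^2+O(|t|^3)$, and its third derivative is bounded.

Write $X=(X_1,\dots,X_n)$. Every die $B$ has $\Pr(X=x(B))=4^{-n}$. So for uniform $B$, the vector $x(B)$ is distributed as $X$ conditioned on $X\perp\Aff$; this is \cite[Lemma 2.2]{ss}. The next lemma removes the conditioning, by a device going back to Bartlett \cite{bartlett}. It does not require the entries of $z$ to be small.

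\begin{lemma}\label{transfer}
For fixed $K$, uniformly over $z\in\mathbb{R}^n$ with $|z|\le K$,
\[
\E\, e^{i\ip{z}{x(B)}}=\E\, e^{i\ip{z^\perp}{X}}+o(1).
\]
Moreover, $\Pr(X\perp\Aff)=4^{-n}|\D_n|$ is of order $n^{-2}$.\footnote{The proof recovers the known formula $|\D_n|\sim\sqrt3\,4^n/(2\pi n^2)$ of Tak\'acs; see \cite{conrey}.}
\end{lemma}

\begin{proof}
We may assume that $z\perp\Aff$. By Fourier inversion,
\[
\E\big[e^{i\ip{z}{X}}\mathbf{1}_{X\perp\Aff}\big]=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\prod_{k=1}^n\varphi(z_k+s+kt)\,ds\,dt .
\]
Take $y=(s+kt)_k\in\Aff$ as the variable of integration. The Jacobian is $\kappa_n=n\sqrt{(n^2-1)/12}$, and every $y\in\Aff$ satisfies $\|y\|_\infty\le2|y|/\sqrt n$.

We have $\rho(t)\le\exp(-\sin^2(t/2))$ and $\sin^2(\alpha+\beta)\ge\frac12\sin^2\alpha-\beta^2$. So the modulus of the integrand is at most
\[
e^{K^2/4}\exp\Big(-\tfrac12\sum_k\sin^2(y_k/2)\Big).
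\]
If $1/n\le|t|\le\pi$, the sum is at least $\frac12\big(n-|\sum_ke^{ikt}|\big)\ge cn$. If $|t|<1/n$, then $|y_k|\le\pi+1$ for all $k$, and the sum is at least $c|y|^2$. Here $c$ denotes positive absolute constants. Thus the region $|y|>H$ contributes $O_K(e^{-cH^2}+n^2e^{-cn})$ to the integral in $y$.

For fixed $H$ and large $n$, the disc $|y|\le H$ lies in the domain of integration. On this disc, Taylor's theorem gives
\[
\sum_k\big(\psi(z_k+y_k)-\psi(z_k)\big)=-2\ip{z}{y}-|y|^2+O\big(\|y\|_\infty(K^2+H^2)\big)=-|y|^2+o(1).
\]
Letting $n\to\infty$ and then $H\to\infty$, we obtain
\[
4\pi^2\kappa_n\,\E\big[e^{i\ip{z}{X}}\mathbf{1}_{X\perp\Aff}\big]=\pi\prod_k\varphi(z_k)+o(1).
\]
The case $z=0$ gives the second assertion, and dividing by it gives the first.
\end{proof}

A \textbf{geometric sum} is a random variable $M=\sum_{k\ge1}c_kX_k+G$, where the $c_k$ are real, $\sum c_k^2<\infty$, and $G$ is an independent centered normal variable, possibly zero. Its \textbf{size} is $V(M)=\frac12\operatorname{Var}M=\sum c_k^2+\frac12\operatorname{Var}G$.

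\begin{lemma}\label{limits}
For each $n$, let $F\subset\{1,\dots,n\}$ have a fixed number $r$ of elements, and let $v\perp\Aff$ be a unit vector.
\begin{enumerate}
\item[(a)] $(x_k(B))_{k\in F}$ converges to $(X_1,\dots,X_r)$ in total variation.
\item[(b)] If $\|v\|_\infty\to0$, then $\ip{v}{x(B)}$ converges in law to $N(0,2)$, jointly with the vector in (a), and the two limits are independent.
\item[(c)] In every case, some subsequence of $\ip{v}{x(B)}$ converges in law to a geometric sum of size $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{transfer} to $z=tv+\sum_{k\in F}t_ke_k$. The projection of $e_k$ on $\Aff$ has length at most $2/\sqrt n$, so replacing $z^\perp$ by $z$ costs $o(1)$. If $t=0$ or $\|v\|_\infty\to0$, then $\E e^{i\ip{z}{X}}\to e^{-t^2}\prod_{k\in F}\varphi(t_k)$. This proves (b). It also proves (a), since weak convergence on $\mathbb{Z}^r$ implies convergence in total variation.

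For (c), order the entries of $v$ by decreasing modulus, and pass to a subsequence along which the $k$th entry tends to some $c_k$ for every $k$. The entries after the $j$th have modulus at most $j^{-1/2}$, so the sum of their cubed moduli is at most $j^{-1/2}$. The expansion of $\psi$ now gives
\[
\prod_k\varphi(tv_k)\longrightarrow e^{-(1-\sum c_k^2)t^2}\prod_k\varphi(tc_k).\qedhere
\]
\end{proof}

\subsection{The Wins and Losses}

\begin{proposition}\label{quarter}
Uniformly over nonstandard $A$, both $W(A)$ and $L(A)$ are at least $\frac14-o(1)$.
\end{proposition}

By \eqref{margin} and Lemma \ref{limits}(c), we may suppose that $m(A,B)/|v_A|$ converges in law to a geometric sum $M$ of size $1$. Then $\liminf W(A)\ge\Pr(M>0)$ and $\liminf L(A)\ge\Pr(-M>0)$. The proposition therefore follows from the next lemma, in which $M=X_1$ gives equality.

\begin{lemma}\label{ineq}
Every geometric sum $M$ of positive size satisfies $\Pr(M>0)\ge\frac14$.
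\end{lemma}

\begin{proof}
Let $R$ be any geometric sum of size $V$ whose coefficients lie in $[-1,1]$, and let $\varphi_R$ be its characteristic function. We claim that
\begin{equation}\label{cf}
|\varphi_R(t)|\le\rho(t)^V,\qquad|\operatorname{Im}\varphi_R(t)|\le\rho(t)^V\min(1,Vt^3)\qquad(0\le t\le2\pi).
\end{equation}
For $|c|\le1$, concavity of the sine on $[0,\pi]$ and Bernoulli's inequality give
\[
1+8\sin^2(ct/2)\ge1+8c^2\sin^2(t/2)\ge\big(1+8\sin^2(t/2)\big)^{c^2}.
\]
So $\rho(ct)\le\rho(t)^{c^2}$. The normal part is covered by $e^{-t^2}\le\rho(t)$, and the first bound follows. The argument $\operatorname{Im}\psi(t)$ of $\varphi(t)$ has derivative $-6(1-\cos t)/(5-4\cos t)$, so its modulus is at most $|t|^3$. The second bound follows, since $\sum|c_k|^3\le V$.

\medskip\noindent\emph{Case 1: $c_k^2\le V(M)/4$ for all $k$.} Rescale so that $V(M)=4$. Then \eqref{cf} applies to $M$. Prawitz's inequality \cite{prawitz}, with cutoff $2\pi$, states that every integrable random variable $M$ satisfies
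\[
\Pr(M\le0)\le\frac12+\int_0^1(1-s)\operatorname{Re}\varphi_M(2\pi s)\,ds-\int_0^1J(s)\operatorname{Im}\varphi_M(2\pi s)\,ds,
\]
where $J(s)=(1-s)\cot\pi s+1/\pi$. From $\cot y\le1/y$ on $(0,\pi)$, applied at $\pi s$ and $\pi(1-s)$, we get $0\le J(s)\le1/(\pi s)$. Also $J(s)\le1/\pi$ for $s\ge\frac12$.

The mean of $\rho^4$ over a period is $5/27$, and $\rho(2\pi-t)=\rho(t)$. So the first integral is at most $5/54$, and the part of the second with $s\ge\frac12$ has modulus at most $5/(54\pi)$. The remaining part has modulus at most $I/\pi$, where
\[
I=\int_0^\pi\rho(t)^4\min(4t^2,1/t)\,dt .
\]
On $[\pi/2,\pi]$ we have $\rho^4\le1/25$. On $[0,\pi/2]$ we have $\rho(t)^{-2}\ge1+16t^2/\pi^2\ge1+y^2$, where $y=t\sqrt{8/5}$. Splitting at $y=4/5$,
\begin{align*}
I&\le4\Big(\frac58\Big)^{3/2}\int_0^{4/5}\frac{y^2\,dy}{(1+y^2)^2}+\int_{4/5}^\infty\frac{dy}{y(1+y^2)^2}+\frac{\log2}{25}\\
&=2\Big(\frac58\Big)^{3/2}\Big(\arctan\frac45-\frac{20}{41}\Big)+\frac12\Big(\log\frac{41}{16}-\frac{25}{41}\Big)+\frac{\log2}{25}\\
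&<0.185+0.166+0.028<0.38 .
\end{align*}
Therefore $\Pr(M\le0)\le\frac12+\frac5{54}(1+\frac1\pi)+\frac{0.38}\pi<0.744$.

\medskip
In the remaining cases, rescale so that the largest $|c_k|$ is $1$. After relabeling, $M=\pm X_1+R$, where $R$ is independent of $X_1$, has size $V<3$, and satisfies \eqref{cf}. Note that $\E R=0$ and $\E R^2=2V$.

\medskip\noindent\emph{Case 2: $M=X_1+R$.} The function $4\Pr(X_1+r>0)$ equals $4$ for $r>1$ and $2^{\lceil r\rceil}$ for $r\le1$. It is bounded below by
\[
g(r)=1+\frac{7r}{10}-\frac{r^2}{16}+\frac12\Big(1-\cos\frac{\pi r}3\Big).
\]
Indeed, $g\le3.96$ everywhere. On $(-\infty,1]$ it is increasing, since $g'\ge\frac7{10}-\frac18-\frac\pi6>0$ there. Its values at $1,0,-1,-2,-3$ are $1.8875$, $1$, $0.4875$, $0.1$, $-0.6625$, which are at most $2,1,\frac12,\frac14,0$ respectively. Since $\rho(\pi/3)=3^{-1/2}$,
\[
4\Pr(M>0)\ge\E g(R)\ge1-\frac V8+\frac12\big(1-3^{-V/2}\big).
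\]
The right side is concave in $V$, equals $1$ at $V=0$, and exceeds $1.02$ at $V=3$. So it is at least $1$ throughout.

\medskip\noindent\emph{Case 3: $M=-X_1+R$.} Put $Z=R+1$, so that $\E Z=1$ and $\E Z^2=1+2V$. Then $\Pr(M>0)=\E h(Z)$, where $h(z)=1-2^{-\lceil z\rceil}$ for $z>0$ and $h(z)=0$ otherwise.

The function $z/2-z^2/12$ is at most $0$ for $z\le0$, at most $\frac12$ on $(0,1]$, and at most $\frac34$ everywhere. So it lies below $h$. If $V\le1$, this gives $\E h(Z)\ge\frac12-\frac{1+2V}{12}\ge\frac14$.

If $1\le V\le3$, we use instead
\[
g(z)=q(z)+\frac3{16}\Big(1-\cos\frac{\pi z}2\Big),\qquad q(z)=\frac z5-\frac{z^2}{60}.
\]
We check that $g\le h$. On $(0,1]$ we have $g\le\frac{11}{60}+\frac3{16}<\frac12$. The function $q$ increases to its maximum at $z=6$. For $j=2,\dots,6$ the numbers $q(j)+\frac38$ are $\frac{17}{24},\frac{33}{40},\frac{109}{120},\frac{23}{24},\frac{39}{40}$, and each is less than $1-2^{-j}$. This settles $z>0$. For $z=-y\le0$ we need
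\[
45\big(1-\cos(\pi y/2)\big)\le48y+4y^2 .
\]
This is clear for $y\ge2$. For $y\le1$ it follows from $1-\cos(\pi y/2)\le y$. For $1\le y\le2$, the bound $\cos(\pi s/2)\le1-s^2$ on $[0,1]$ gives $1-\cos(\pi y/2)\le2-(2-y)^2$. It then suffices that $49y^2-132y+90\ge0$, and this quadratic has negative discriminant.

Since $\rho(\pi/2)=5^{-1/2}$, we conclude that
\[
\Pr(M>0)\ge\E g(Z)\ge\frac15-\frac{1+2V}{60}+\frac3{16}\big(1-5^{-V/2}\big).
\]
The right side is concave in $V$ and exceeds $0.253$ at both $V=1$ and $V=3$.
\end{proof}

\subsection{The Ties}

\begin{proposition}\label{ties}
Uniformly over exceptional dice, $W$, $L$ and $T$ tend to $\frac13$. Uniformly over the other nonstandard dice, $T\le\frac14+o(1)$.
\end{proposition}

Limit laws alone cannot prove this, because a term too small to appear in the limit may still break a tie. We begin with an exact statement of Littlewood--Offord type.

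\begin{lemma}\label{few}
For every $\varepsilon>0$ there is an $r$ such that, for large $n$, if $T(A)\ge\varepsilon$ then $w_A$ agrees with an affine vector outside a set $F$ of at most $r$ indices. In particular, $m(A,B)=\sum_{k\in F}c_kx_k(B)$ for all $B$, with coefficients depending only on $A$.
\end{lemma}

\begin{proof}
A \emph{move} is a nonzero vector $z=e_i+e_j-e_k-e_l$ with $i+j=k+l$, where repeated indices are allowed. Moves are orthogonal to $\Aff$. Call $z$ \emph{active} if $\ip{w_A}{z}\ne0$.

Suppose that $z^1,\dots,z^q$ are active moves with disjoint supports. Put two dice in the same class if their vectors differ by an integer combination of these moves. Since the supports are disjoint, each class has the form $\{x+\sum t_iz^i\}$, with $(t_1,\dots,t_q)$ ranging over a product of finite integer intervals. Given the class of $B$, the margin $m(A,B)$ is thus a constant plus the sum of the independent variables $t_i\ip{w_A}{z^i}$.

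By the Kolmogorov--Rogozin inequality \cite{rogozin}, a sum of independent variables, $p$ of which have no atom larger than $\frac12$, has no atom larger than $C_0/\sqrt p$, where $C_0$ is absolute. Choose $p$ with $C_0/\sqrt p<\varepsilon/2$. The $i$th interval has at least two points whenever $x_k(B)\ge1$ on the support of $z^i$. By Lemma \ref{limits}(a), these $q$ events are asymptotically independent, each with limiting probability at least $4^{-4}$. So for a suitable $q=q(\varepsilon)$ and large $n$, at least $p$ of them occur with probability greater than $1-\varepsilon/2$. This gives $T(A)<\varepsilon$, a contradiction.

A maximal family of disjoint active moves therefore covers a set $F$ of at most $4q$ indices, and no move supported outside $F$ is active. For large $n$ there is an interval $U$ of $|F|+2$ indices that misses $F$. The moves $e_{k-1}+e_{k+1}-2e_k$ show that $w_A$ is affine on $U$, say with slope $\beta$. If $i<j$ are consecutive elements of the complement of $F$, then $j-i\le|F|+1$, so there are $k,l\in U$ with $l-k=j-i$. It follows that $w_A(j)-w_A(i)=w_A(l)-w_A(k)=\beta(j-i)$.
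\end{proof}

\begin{lemma}\label{atom}
Let $c_1,\dots,c_r$ be nonzero, with $r\ge1$. Then $\Pr(\sum c_kX_k=0)\le\frac14$, unless $r=2$ and $c_1=-c_2$.
\end{lemma}

\begin{proof}
For $r=1$ the probability is $\frac14$. For $r\ge3$ it is the mean value of the characteristic function over the real line, and so is at most the mean of $\rho(c_1t)\rho(c_2t)\rho(c_3t)$. By H\"older's inequality this is at most the mean of $\rho^3$. The means of $\rho^2$ and $\rho^4$ are $\frac13$ and $\frac5{27}$, so Cauchy--Schwarz gives the bound $\sqrt5/9<\frac14$.

Let $r=2$. A point $(i,j)$ with $i,j\ge-1$ has probability $2^{-i-j-4}$. The integer solutions are either $(0,0)$ alone or the multiples of a primitive vector $(p,q)$ with $p>0$ and $q\ne0$. If $q<0$, at most three multiples can occur, each with probability at most $\frac1{16}$. If $q>0$ and $(p,q)\ne(1,1)$, only nonnegative multiples can occur, and their total probability is at most $\frac1{16}\cdot\frac87$.
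\end{proof}

\begin{lemma}\label{classify}
Let $n\ge16$. If $w_A-c(e_i-e_j)\in\Aff$ for some $i<j$ and $c\ne0$, then $A$ is exceptional.
\end{lemma}

\begin{proof}
Since the entries of $w_A$ sum to zero, the affine part is $b(\frac{n+1}2-k)$ for some $b$. By \eqref{xi}, $\xi_k=b$ whenever $\{k,k+1\}$ misses $\{i,j\}$, so $b$ is a nonnegative integer. Some $k\le3$ differs from $i$ and $j$, and for this $k$ we get $b(n-5)/2\le w_A(k)\le n$. Hence $b\le2$.

Suppose that $b=2$. By \eqref{partial} and $f_0=f_n=0$, the partial sums $f_i,\dots,f_{j-1}$ are $-c,c,\dots,-c,c$, and all the others vanish. The partial sums are integers and never fall by more than $1$. So $c=1$ and $j=i+2$, which means that $A=P_{i+1}$.

Suppose that $b\le1$. If $i>1$, then $\gamma_1=n-w_A(1)>n/2$, and so $\xi_1>n/2$. This forces $i=2$ and $c=b-\xi_1<1-n/2$. But then $\xi_2$, which is $b+c$ or $b+2c$, is negative. Thus $i=1$, and by symmetry $j=n$. Now $w_A(1)=-w_A(n)$ gives $\gamma_1=\gamma_n$, and $\xi_1=\xi_{n-1}$ gives $\gamma_2=\gamma_{n-1}$. Also $\gamma_k+\gamma_{k+1}=b$ for $2\le k\le n-2$.

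If $b=0$, then $n$ is even and $A=Q_n$. If $b=1$, then $\gamma_2,\dots,\gamma_{n-1}$ alternate between $0$ and $1$, and $n$ is odd. Exactly one of the two alternating patterns leaves an even number of faces for the labels $1$ and $n$, and it gives $Q_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ties}]
The first assertion follows from Example \ref{exc} and Lemma \ref{limits}(a), since $X_1-X_2$ is symmetric and vanishes with probability $\frac13$. Now let $A$ be neither standard nor exceptional, with $T(A)\ge\frac14$. By Lemmas \ref{few} and \ref{limits}(a),
\[
T(A)=\Pr\Big(\sum_{k\in F}c_kX_k=0\Big)+o(1).
\]
The vector $(c_k)$ is nonzero because $v_A\ne0$. By Lemma \ref{classify} it is not a multiple of any $e_i-e_j$. So Lemma \ref{atom} applies.
\end{proof}

\subsection{The Typical Die}

Among dice that repeat no label too often, the number of one-steps from the standard die decides whether the margin is asymptotically normal. The die $Q_n$ shows that some restriction on repetitions is needed.

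\begin{proposition}\label{half}
Let $A=A_n\in\D_n$ satisfy $\max_k\gamma_k(A)=o(\sqrt n)$. Then $W(A)$ and $L(A)$ both tend to $\frac12$ if and only if $d(A)\to\infty$. In that case $\|v_A\|_\infty/|v_A|\to0$.
\end{proposition}

\begin{proof}
Put $u_k=-(f_{k-1}+f_k)$, $v=v_A$ and $\mu=\max_k\gamma_k(A)$. By \eqref{partial}, we have $u^\perp=v$ and $\sum u_k=0$. If $d(A)$ is bounded along a subsequence, then so is the size of the support of $u$. The die $A$ ties $B$ whenever $x(B)$ vanishes on that support, so $T(A)$ stays away from $0$ by Lemma \ref{limits}(a).

Now let $d(A)\to\infty$. We claim that $\mu=o(|v|)$. This is immediate if $|v|/\sqrt n$ is bounded away from $0$, so we may assume that $|v|=o(\sqrt n)$. Write $u_k=v_k+\beta(k-\frac{n+1}2)$. Since $|u_1|,|u_n|\le\mu$, we have $\beta n=o(\sqrt n)$, and so $\beta\to0$.

In fact $\beta n\to0$. Otherwise, along a subsequence, the progression $\beta(k-\frac{n+1}2)$ has step tending to $0$ and span bounded away from $0$. A fixed positive proportion of its terms are then at least a fixed positive distance from $\mathbb{Z}$. As $u$ is an integer vector, this contradicts $|v|=o(\sqrt n)$. Thus $\|u-v\|_\infty\le\frac12$ for large $n$, and integrality gives $|v|\ge|u|/2$.

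If $f_k>0$, then $f_{k+1}\ge0$, so $u_{k+1}\le-f_k$. If $f_k<0$, then $f_{k-1}\le0$, so $u_k\ge|f_k|$. The signs show that no entry of $u$ is used twice. Therefore
\[
4|v|^2\ge|u|^2\ge\sum_kf_k^2\ge2d(A)\to\infty .
\]
Some $|f_k|$ is at least $(\mu-1)/2$. The partial sums begin and end at $0$ and never fall by more than $1$, so they take every integer value between $0$ and $f_k$. Hence $\sum f_k^2\ge(\mu-1)^3/24$, and $\mu=O(|v|^{2/3})$. This proves the claim.

By \eqref{xi}, the second differences of $v$ have modulus at most $\mu$. So those of the unit vector $v/|v|$ tend to $0$ uniformly. Suppose that, along a subsequence, some entry of $v/|v|$ stays away from $0$. Read the entries from that position towards the farther end, and pass to a pointwise limit. The result is a nonzero square-summable infinite sequence whose second differences vanish, which is impossible. Thus $\|v\|_\infty/|v|\to0$, and Lemma \ref{limits}(b) completes the proof.
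\end{proof}

Call a die \textbf{typical} if $\max_k\gamma_k\le4\log_2n$ and $d\ge\sqrt n$. A random die fails the first condition with probability at most $n\cdot n^{-4}/\Pr(X\perp\Aff)=O(1/n)$. At most $n^{2\sqrt n+1}=o(|\D_n|)$ dice fail the second. So almost all dice are typical, and typical dice have $W,L=\frac12+o(1)$ uniformly. In particular, two random dice tie with probability $o(1)$, as was first shown for this model in \cite{ss}.

\subsection{The Triples}

\begin{proposition}\label{product}
Uniformly over $A\in\D_n$, we have $\Delta(A)=W(A)L(A)+o(1)$.
\end{proposition}

\begin{proof}
Let $\mathcal{W}$ be the set of dice that $A$ beats, and let $\mathcal{L}$ be the set of dice that beat $A$. For sets of dice $\mathcal{U}$ and $\mathcal{V}$, put
\[
\sigma(\mathcal{U},\mathcal{V})=\E\big[\mathbf{1}_{B\in\mathcal{U}}\,\mathbf{1}_{C\in\mathcal{V}}\,\sgn m(B,C)\big].
\]
Since $B$ and $C$ tie with probability $o(1)$,
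\[
\Delta(A)=2\Pr(B\in\mathcal{W},\ C\in\mathcal{L},\ B\succ C)=W(A)L(A)+\sigma(\mathcal{W},\mathcal{L})+o(1).
\]
We have $\sigma(\mathcal{W},\mathcal{W})=0$ by antisymmetry. We also have $\sigma(\mathcal{W},\D_n)=o(1)$, because almost all dice are typical. Thus $|\sigma(\mathcal{W},\mathcal{L})|\le T(A)+o(1)$, which suffices if $T(A)\to0$.

We may therefore suppose that $T(A)\ge\varepsilon$ for some fixed $\varepsilon>0$. By Lemma \ref{few}, the event $B\in\mathcal{W}$ depends on a bounded number of coordinates of $x(B)$. Fix a typical die $C$. By Proposition \ref{half} and Lemma \ref{limits}(b), the variable $m(C,B)/|v_C|$ is asymptotically centered normal and independent of those coordinates. The coordinates are integer-valued and tight, so
\[
\E_B\big[\mathbf{1}_{B\in\mathcal{W}}\,\sgn m(B,C)\big]=o(1),
\]
uniformly in $A$ and in typical $C$. Averaging over $C$ gives $\sigma(\mathcal{W},\mathcal{L})=o(1)$.
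\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Proposition \ref{quarter}. Part (ii) follows from Propositions \ref{ties} and \ref{product}. In part (iii), Proposition \ref{ties} gives the bound on $T$, so $W+L\ge\frac34-o(1)$. Together with (i), this yields
\[
WL=\Big(W-\frac14\Big)\Big(L-\frac14\Big)+\frac{W+L}4-\frac1{16}\ge\frac18-o(1).
\]
Also $WL\le\frac14$, since $W+L\le1$. Now apply Proposition \ref{product}.
\end{proof}

The upper bound $\frac14$ on $\Delta$ is attained asymptotically by every typical die.

\subsection{The Cycles}

The standard die lies on no cycle. For large $n$ it is the only die that a longest cycle has to omit.

\begin{corollary}\label{cycles}
For all sufficiently large $n$, every nonstandard die lies on a cycle of each length $\ell$ with $3\le\ell\le|\D_n|-1$. In particular, one cycle passes through all the nonstandard dice.
\end{corollary}

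\begin{proof}
We use a theorem of K\"uhn, Osthus and Treglown \cite{kot}. In a digraph on $N$ vertices, let $R_\nu(U)$ be the set of vertices with at least $\nu N$ in-neighbors in $U$. The digraph is a \emph{robust $(\nu,\tau)$-outexpander} if $|R_\nu(U)|\ge|U|+\nu N$ whenever $\tau N<|U|<(1-\tau)N$. The theorem says that, given $\eta>0$, for all sufficiently small $\tau$, all $0<\nu\le\tau$ and all sufficiently large $N$, every robust $(\nu,\tau)$-outexpander whose in- and out-degrees are all at least $\eta N$ has a Hamilton cycle. Fix $\eta=\frac15$, a suitable $\tau\le\frac12$, and $\nu=\tau/20$.

We first claim that, for some $\varepsilon>0$ and all large $N$, an oriented graph on $N$ vertices has a Hamilton cycle if
\begin{itemize}
\item[$(*)$] all in- and out-degrees are at least $N/5$, and all but $\varepsilon N$ vertices have both degrees at least $(\frac12-\varepsilon)N$.
\end{itemize}
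The verification is the usual one for nearly regular tournaments. Under $(*)$ there are $O(\varepsilon N^2)$ nonadjacent pairs, and the absolute differences between in- and out-degrees sum to $O(\varepsilon N^2)$. So if $\tau N<|U|<(1-\tau)N$, the number of edges leaving $U$ is at least
\[
\big(\tfrac12\tau(1-\tau)-O(\varepsilon)\big)N^2\ge\big(5\nu-O(\varepsilon)\big)N^2 .
\]
Put $R=R_\nu(U)$, and suppose that $|R|<|U|+\nu N$. The set $U\setminus R$ spans at most $\nu N|U\setminus R|$ edges. Since few pairs are nonadjacent, $|U\setminus R|\le(2\nu+O(\sqrt\varepsilon))N$ for large $N$. Hence $|R\setminus U|\le(3\nu+O(\sqrt\varepsilon))N$. The number of edges leaving $U$ is then at most
\[
N|R\setminus U|+\nu N^2\le\big(4\nu+O(\sqrt\varepsilon)\big)N^2 .
\]
For small $\varepsilon$ this is a contradiction, and the claim follows.

Now let $A$ be nonstandard. Add to it a uniformly random set of $\ell-1$ other nonstandard dice, and orient each untied pair from winner to loser. The expected number of atypical dice added is $o(1)\ell$. By Theorem \ref{main}(i) and Hoeffding's bound for sampling without replacement, the probability that some chosen die has a degree below $\ell/5$, or some chosen typical die has a degree below $(\frac12-\varepsilon)\ell$, is $O(\ell e^{-c\ell})$ for large $n$. Here $c>0$ depends only on $\varepsilon$. So there is a constant $\ell_0$ such that, for large $n$ and every $\ell\ge\ell_0$, some choice satisfies $(*)$ with $N=\ell$. This gives a cycle of length $\ell$ through $A$.

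Finally, let $3\le\ell<\ell_0$. Consider the dice $B$ for which $A\succ B\succ C\succ A$ for some $C$. They make up a proportion at least $\Delta(A)/2\ge\frac1{20}$ of $\D_n$. Since ties have probability $o(1)$, they include $\ell-2$ dice of which no two tie. Every tournament has a Hamilton path, so these can be ordered as $B_1\succ\dots\succ B_{\ell-2}$. For a suitable $C$ we then have the cycle $A\succ B_1\succ\dots\succ B_{\ell-2}\succ C\succ A$.
\end{proof}

Note that our arguments give no explicit threshold for $n$. Note also that, although the constant $\frac14$ is sharp in Lemma \ref{ineq}, we have not shown it to be sharp in Theorem \ref{main}(i), and we do not claim that the constant $\frac18$ in (iii) is sharp. The exceptional dice show that the best constant in (i) lies between $\frac14$ and $\frac13$. We expect that it is $\frac13$.

\end{document}
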